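# A Representation Can Make TD(λ) Efficient up to a Constant in Noise-Weighted Error

Claude

*Autonomous unpublished manuscript*

Running head: Representations and the Efficiency of TD(λ)
Keywords: reinforcement learning, temporal differences, representation, asymptotic variance

## Abstract

On a finite absorbing Markov chain, linear TD(λ) reaches the same predictions with every linearly independent representation of the states, but with different variances. Dayan and Sejnowski (1994) established asymptotic normality and stressed the importance of good representations. This paper asks how close the best representation, chosen with knowledge of the task, can bring TD(λ) with a $1/n$ learning rate to the asymptotic variance of its least-squares counterpart.

We assume that the noise in the updates has non-singular covariance. For $\lambda<1$, the least-squares variance is attainable on a set of states exactly when any two of them are equally likely to be seen in either order. For squared error weighted by the noise covariance, some representation always comes within an absolute constant factor, whatever the size or horizon of the chain. For errors in the differences between successive predictions, the best representation for TD(0) loses a factor of order $\log c$ on the worst chain with $c$ states.

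## 1 Introduction

Temporal difference (TD) learning adjusts each prediction towards the ones that follow it. With a linear representation, an adjustment made at one state spreads to all the states whose vectors overlap with its own. Sutton (1988) and Dayan (1992) proved convergence of the mean for linearly independent vectors. Dayan and Sejnowski (1994) treated convergence with probability one, and tied its rate to the eigenvalues of an update matrix in which the representation $X$ appears through the factor $X^\top X$. They closed by saying that good performance depends critically on good representations. They did not ask how good a representation can be.

If $X^\top X$ could be replaced by an arbitrary matrix, the answer would be classical. The best matrix gain is the inverse of the mean update matrix (Benveniste *et al*, 1990). For TD it gives the asymptotic variance of least-squares TD(λ) (Boyan, 2002; Devraj & Meyn, 2017), as does averaging the iterates (Polyak & Juditsky, 1992). However, $X^\top X$ is symmetric, and the TD matrix generally is not (Barnard, 1993). A representation makes one state generalise to another exactly as much as the second generalises to the first, whereas time runs only one way.

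Earlier work has proposed particular representations, such as the successor representation (Dayan, 1993) and Laplacian eigenfunctions (Mahadevan & Maggioni, 2007). It has also examined particular preconditioners (Yao & Liu, 2008; Romoff *et al*, 2020) and identified representations that keep off-policy TD stable (Ghosh & Bellemare, 2020). We know of no result on the smallest variance attainable over all representations.

This paper determines when the symmetry costs nothing, and shows that in noise-weighted error it never costs more than a constant factor. The second result depends on a determinant inequality special to Markov chains. We then show that look-up tables, Laplacian eigenfunctions and the successor representation can lose a power of the horizon. Finally, we determine the best attainable error in the temporal differences themselves, up to a constant, for every chain with non-singular noise.

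## 2 Definition of TD(λ) and its Variance

We use the estimation problem of Dayan and Sejnowski (1994). The chain is absorbing and has $c$ non-terminal states, all accessible. Terminal returns have finite third moments. Write:

| | |
|---|---|
| $Q=(q_{ij})$ | transition probabilities among non-terminal states |
| $\mu$ | starting probabilities |
| $D=\mathrm{diag}(d_i)$ | expected visits per trial, $d^\top=\mu^\top(I-Q)^{-1}$ |
| $\bar e^*$ | the correct predictions |
| $X$ | the matrix of linearly independent column vectors representing the states |
| $G=X^\top X,\ K=G^{-1}$ | their overlaps, and the inverse matrix |

Every symmetric positive definite $G$ comes from some $X$. A trial consists of states $i_1,\dots,i_m$ and a return $v$. After each trial, the predictions $z=X^\top w$ change according to

$$z_{n+1}=z_n+\alpha_{n+1}G\,k(z_n),\qquad k(z)=\sum_{t=1}^m\big[z(i_{t+1})-z(i_t)\big]\sum_{s=1}^t\lambda^{t-s}u_{i_s},$$

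where $0\le\lambda\le1$, $z(i_{m+1})=v$, and $u_i$ is the $i^{th}$ unit vector. We take $\alpha_n=1/(n+1)$, since a constant multiplier can be absorbed into $X$. The mean of $k(z)$ is $-A(z-\bar e^*)$, where

$$A=D\big[I-(1-\lambda)Q(I-\lambda Q)^{-1}\big],\qquad B\equiv A^{-1}=\big[\lambda I+(1-\lambda)(I-Q)^{-1}\big]D^{-1}.\tag{1}$$

Let $\Gamma$ be the covariance of $k(\bar e^*)$, and let $\sigma_i^2$ be the variance of the temporal difference on leaving state $i$ when the predictions are correct. These temporal differences are martingale increments, so $\Gamma=\mathrm{diag}(d_i\sigma_i^2)$ for $\lambda=0$. **We assume throughout that $\Gamma$ is non-singular.** This holds for every λ if all $\sigma_i>0$.

The predictions converge to $\bar e^*$ with probability one, without the need for projection (Bertsekas & Tsitsiklis, 1996). Call $X$ *admissible* if every eigenvalue of $GA$ has real part greater than $1/2$. This is Dayan and Sejnowski's condition 2a for the fastest rate. Under it, $\sqrt n(z_n-\bar e^*)$ tends in distribution to a zero-mean normal variable whose covariance $S$ is the unique solution of

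$$GAS+SA^\top G-S=G\Gamma G\tag{2}$$

(Kushner & Clark, 1978; Benveniste *et al*, 1990). Our benchmark is the covariance under the best matrix gain,

$$S^*=B\Gamma B^\top,$$

which we call *efficient*. For $\lambda=0$, it is also the asymptotic covariance of the predictions computed from the empirical Markov model.

For a square matrix $Z$, let $Z_s$ and $Z_a$ be its symmetric and antisymmetric parts. Let $\|Z\|$, $\|Z\|_F$ and $\|Z\|_1$ be its operator, Frobenius and nuclear norms. The symbol $\preceq$ denotes the positive semidefinite order.

The first lemma recasts the usual proof that $S^*$ is optimal.

> **Lemma 1** Let $F=I-BK$. Then $X$ is admissible if and only if $F$ has spectral radius less than 1. In that case
> $$S=S^*+FSF^\top=\sum_{k\ge0}(F^kB)\,\Gamma\,(F^kB)^\top,\tag{3}$$
> $$2\,\mathrm{tr}(AS)=\mathrm{tr}(KS)+\mathrm{tr}(G\Gamma).\tag{4}$$

*Proof.* We have $BK=(GA)^{-1}$, and $\mathrm{Re}\,h>1/2$ is equivalent to $|1-1/h|<1$. Multiplying equation 2 by $BK$ on the left and by its transpose on the right gives $S-FSF^\top=S^*$. Multiplying equation 2 by $K$ and taking traces gives equation 4. ∎

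The second lemma limits how asymmetric a Markov chain can be. Its first assertion goes back to Sutton (1988) and Dayan (1992).

> **Lemma 2** $A_s$ is positive definite, and $0<\det A\le2^c\det A_s$. The same is true of $W^{1/2}BW^{1/2}$ for every symmetric positive definite $W$.

*Proof.* By equation 1, the off-diagonal entries of $A$ are non-positive. Its row sums $D(I-\lambda Q)^{-1}(I-Q)\mathbf 1$ and its column sums $\mu^\top(I-\lambda Q)^{-1}$ are non-negative.

Put $a_{ij}=-A_{ij}$ for $i\ne j$, and let $a_{i0}$ be the $i^{th}$ row sum. The matrix-tree theorem (Tutte, 1948) states that

$$\det A=\sum_{\text{trees}}\ \prod_{i=1}^c a_{i,\mathrm{parent}(i)},$$

summed over spanning trees on $\{0,\dots,c\}$ rooted at 0. Since $A$ is invertible, $\det A>0$. Passing from $A$ to $A+A^\top$ decreases none of the $a_{ij}$ or $a_{i0}$, so $\det A\le\det(A+A^\top)$. The symmetric matrix $A+A^\top$ is diagonally dominant and non-singular, and hence positive definite.

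Both properties are preserved by transposition and congruence, and $B=BA^\top B^\top$. ∎

## 3 Exact Efficiency

For $i\ne j$, let $p_{ij}$ be the probability that a trial contains a visit to $i$ followed, at some later time, by a visit to $j$.

> **Theorem E** For any set $\mathcal U$ of states, the following are equivalent:
>
> 1. Some admissible representation has $S_{ii}=S^*_{ii}$ for all $i\in\mathcal U$.
> 2. Admissible representations can make $\sum_{i\in\mathcal U}(S_{ii}-S^*_{ii})$ arbitrarily small.
> 3. Either $\lambda=1$, or $p_{ij}=p_{ji}$ for all distinct $i,j\in\mathcal U$.

*Proof.* Let $p_j$ be the probability that a trial visits $j$, and $h_{ij}$ the probability of reaching $j$ from $i$. The Markov property gives $p_{ij}=p_ih_{ij}$ and $[(I-Q)^{-1}]_{ij}/d_j=h_{ij}/p_j$. Thus

$$B_{ij}=(1-\lambda)\frac{p_{ij}}{p_ip_j}\qquad(i\ne j),$$

and condition 3 says that the submatrix of $B$ on $\mathcal U$ is symmetric.

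Clearly 1 implies 2. To see that 2 implies 3, put $\Delta_i=S_{ii}-S^*_{ii}$. Equation 3 gives $\Delta_i\ge(F^\top u_i)^\top S^*(F^\top u_i)$. Because $K$ is symmetric,

$$FB^\top-BF^\top=B^\top-B.$$

Take the $ij^{th}$ entry and apply the Cauchy–Schwarz inequality:

$$|B_{ij}-B_{ji}|\le\eta_j\sqrt{\Delta_i}+\eta_i\sqrt{\Delta_j},\qquad\eta_i^2=\big[B(S^*)^{-1}B^\top\big]_{ii}.\tag{5}$$

The $\eta_i$ do not depend on $X$, so condition 3 follows.

Now assume condition 3. Choose vectors $y_1,\dots,y_c$ successively so that $y_a^\top By_b=0$ for $a<b$ and $y_b^\top By_b=1$. Take the first $|\mathcal U|$ of them from the span of $\{u_i:i\in\mathcal U\}$. This is possible because each step has fewer homogeneous constraints than dimensions, and $B_s$ is positive definite.

With $Y=[y_1\cdots y_c]$, the matrix $L=Y^\top BY$ is lower triangular with unit diagonal. So $Y$ is invertible, and we set $X=Y^{-1}$. Then

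$$F=Y^{-\top}(I-L)Y^\top$$

is nilpotent, so $X$ is admissible. By the symmetry of $B$ on $\mathcal U$, the first $|\mathcal U|$ rows of $I-L$ vanish. Hence $y_a^\top F=0$ for $a\le|\mathcal U|$, and so $u_i^\top F=0$ for $i\in\mathcal U$. Equation 3 gives condition 1. ∎

Any single prediction can therefore be learned efficiently. For $\lambda<1$, all of them can be exactly when $d_iq_{ij}=d_jq_{ji}$ for every pair. If the chain is acyclic, the sets that qualify for $\lambda<1$ are those in which no state can follow another. In Sutton's five-state random walk, started in the middle, the only qualifying pairs are the two mirror-image pairs.

The construction also puts every eigenvalue of $GA$ at exactly 1, for any chain. Such freedom to move eigenvalues by congruence is known in matrix theory (Horn & Steinberg, 1959; Furtado & Johnson, 2001). It does not by itself control the variance, since the powers of $F$ in equation 3 can be very large before they vanish. The next section controls them.

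## 4 Efficiency up to a Constant

Measure a vector of errors $e$ by $e^\top We$, with $W$ symmetric positive definite. Let $\mathcal L_j(S)$ be the sum of the $j$ largest eigenvalues of $W^{1/2}SW^{1/2}$. Then $\mathcal L_c(S)=\mathrm{tr}(WS)$ is the total asymptotic error, and $\mathcal L_1(S)$ is the error in the worst direction. Let κ be the ratio of the largest to the smallest eigenvalue of $W^{-1}\Gamma$.

> **Theorem C** There is an absolute constant $C$ such that, for every chain, λ and $W$, some admissible representation satisfies
> $$\mathcal L_j(S)\le C\kappa\,\mathcal L_j(S^*),\qquad j=1,\dots,c.$$
> The representation depends only on $Q$, μ, λ and $W$. In particular, for the noise-weighted error $W=\Gamma$, the factor is $C$.

For TD(0), the choice $W=\Gamma$ weights state $i$ by $d_i\sigma_i^2$, which is the part of the variance of the return that is resolved at that state. The usual visit-weighted error, $W=D$, has $\kappa=\max\sigma_i^2/\min\sigma_i^2$. Its representation is independent of the returns.

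The proof rests on a normal form. Below, $|||\cdot|||$ denotes any unitarily invariant norm. Such norms are monotone on positive semidefinite matrices and satisfy $|||YZ^\top|||^2\le|||YY^\top|||\;|||ZZ^\top|||$ (Bhatia, 1997). Consequently

$$|||RYR^\top|||\le\|Y\|\;|||RR^\top|||.\tag{6}$$

We also use the geometric mean $Y\#Y'$ of positive definite matrices (Bhatia, 2007). It is symmetric and monotone in its arguments, commutes with inversion and with congruence, and satisfies $(aY)\#(bY)=\sqrt{ab}\,Y$.

> **Lemma 3** There is an absolute constant $C_0$ with the following property. Let $Z$ be a real $c\times c$ matrix with $Z_s$ positive definite and $\det Z\le2^c\det Z_s$. Then $Z=RLR^\top$, with $R$ and $L$ invertible and
> $$\|L\|\le C_0,\qquad\|L^{-1}\|\le C_0,\qquad\sum_{k\ge0}\|(I-L)^k\|^2\le C_0,$$
> and $|||RR^\top|||\le C_0|||Z|||$ for every unitarily invariant norm.

Some modes of $Z$ mostly rotate, and hardly decay. The determinant condition ensures that they make up at most half of the total, so each can be coupled to a mode that does decay. Sharing out damping in this way is the principle behind hypocoercivity. Lelièvre *et al* (2013) use it in the opposite situation, in which the antisymmetric part is the one that can be chosen.

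*Proof. Step 1: separate the rotating modes.* The antisymmetric matrix $Z_s^{-1/2}Z_aZ_s^{-1/2}$ is orthogonally similar to a direct sum of zeros and $2\times2$ blocks with eigenvalues $\pm\mathrm it$. These satisfy

$$\prod(1+t^2)=\det Z/\det Z_s\le2^c.$$

Collect the blocks with $t^2>15$ into a matrix $\Xi_1$ of order $p$, and the rest into $\Xi_2$. Then $16^{p/2}\le2^c$, so $p\le c-p$. We obtain an invertible matrix $[R_1\ R_2]$ with

$$Z=R_1(I+\Xi_1)R_1^\top+R_2Z_2R_2^\top,\qquad Z_s=R_1R_1^\top+R_2R_2^\top.$$

Here $Z_2=I+\Xi_2$ has symmetric part $I$ and singular values in $[1,4]$.

Put $U=R_1R_1^\top$ and $\Omega=R_1\Xi_1R_1^\top=Z_a-R_2\Xi_2R_2^\top$. By monotonicity and inequality 6,

$$|||U|||\le|||Z|||,\qquad|||R_2R_2^\top|||\le|||Z|||,\qquad|||\Omega|||\le5|||Z|||.\tag{7}$$

If $p=0$, the blocks of order $p$ below are simply absent.

*Step 2: rescale the rotating modes.* Work on the range of $R_1$, where $U$ and Ω are invertible. For positive definite $Y$ on this space, define $Y^\dagger=\Omega Y^{-1}\Omega^\top$. This operation reverses order. Since Ω is antisymmetric, it is an involution and fixes $|\Omega|=(\Omega\Omega^\top)^{1/2}$. Also $U^\dagger=R_1\Xi_1\Xi_1^\top R_1^\top\succeq15U$, so $(3U)^\dagger\succeq3U$.

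Let $Y_0=|\Omega|+3U$. Then $Y_0^\dagger\preceq|\Omega|\preceq Y_0$ and $Y_0^\dagger\preceq(3U)^\dagger$. The average $Y=\frac12(Y_0^\dagger+3U)$ therefore lies below both $Y_0$ and $(3U)^\dagger$, and above both $\frac12Y_0^\dagger$ and $\frac32U$. Hence

$$\tfrac32U\preceq Y\preceq Y_0,\qquad3U\preceq Y^\dagger\preceq2Y_0.$$

The geometric mean $P=Y\#Y^\dagger$ consequently satisfies

$$P^\dagger=P,\qquad2U\preceq P\preceq\sqrt2\,Y_0.$$

By the inequalities 7, $|||P|||\le12|||Z|||$.

Write $P=R_3R_3^\top$, where $R_3$ maps $\Re^p$ onto the range of $R_1$, and define $Z_1$ by $U+\Omega=R_3Z_1R_3^\top$. The antisymmetric part of $Z_1$ is orthogonal, because $P^\dagger=P$. Its symmetric part lies between 0 and $I/2$. Its singular values are therefore in $[1/2,3/2]$. With $R_4=[R_3\ R_2]$ and $\hat Z=\mathrm{diag}(Z_1,Z_2)$,

$$Z=R_4\hat ZR_4^\top,\qquad|||R_4R_4^\top|||\le13|||Z|||.$$

*Step 3: couple the two kinds of mode.* Since $p\le c-p$, there is a $p\times(c-p)$ matrix $E$ with $EE^\top=I$. Set $J=Z_2^{-1}E^\top Z_1$, so that $\frac18|y|\le|Jy|\le\frac32|y|$ for all $y\in\Re^p$. Define

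$$V=\begin{pmatrix}E&I\\ I&-J\end{pmatrix},\qquad L_0=V^\top\hat ZV=\begin{pmatrix}E^\top Z_1E+Z_2&0\\ Z_1E-J^\top Z_2&Z_1+J^\top Z_2J\end{pmatrix}.$$

We have $\|V\|\le5/2$ and $\|L_0\|\le25$. The first diagonal block of $L_0$ has symmetric part at least $I$. The second has symmetric part at least $J^\top J\succeq I/64$. Their inverses thus have norm at most 64. It follows that $L_0^{-1}$ and $V^{-1}=L_0^{-1}V^\top\hat Z$ exist and are bounded by absolute constants.

Let $\epsilon=1/(64\cdot25^2)$ and $\rho^2=1-\epsilon/64$. For either diagonal block $L'$,

$$|(I-\epsilon L')y|^2\le(1-2\epsilon/64+25^2\epsilon^2)|y|^2=\rho^2|y|^2.$$

Block triangularity then gives $\|(I-\epsilon L_0)^k\|\le\rho^k+25\epsilon k\rho^{k-1}$. The matrices $L=\epsilon L_0$ and $R=\epsilon^{-1/2}R_4V^{-\top}$ have all the required properties, the last by inequality 6. ∎

*Proof of Theorem C.* By Lemma 2, we may apply Lemma 3 to $Z=W^{1/2}BW^{1/2}$. Choose $X=R^\top W^{-1/2}$. Then $B=X^\top LX$, and so

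$$F=X^\top(I-L)X^{-\top},\qquad F^kB=X^\top L_kX,\qquad\text{where }L_k=(I-L)^kL.\tag{8}$$

Thus $X$ is admissible, and $\sum_k\|L_k\|^2\le C_0^3$.

Choose ν so that $\nu W\preceq\Gamma\preceq\kappa\nu W$. By equation 3,

$$W^{1/2}SW^{1/2}\preceq\kappa\nu\sum_k(RL_kR^\top)(RL_kR^\top)^\top,\qquad W^{1/2}S^*W^{1/2}\succeq\nu ZZ^\top.$$

Let $|||\cdot|||$ be the Euclidean length of the vector of the $j$ largest singular values. This is a unitarily invariant norm. The sum of the $j$ largest eigenvalues is monotone and subadditive, so inequality 6 gives

$$\mathcal L_j(S)\le\kappa\nu\sum_k|||RL_kR^\top|||^2\le\kappa\nu C_0^5|||Z|||^2\le\kappa C_0^5\,\mathcal L_j(S^*).$$

Take $C=C_0^5$. ∎

## 5 Familiar Representations

The standard choices do not have this property. Consider TD(0) on a chain that starts uniformly and, at each step, moves with probability $q$ according to a doubly stochastic matrix Π. Otherwise it terminates, with return $\pm1$ equally likely. The mean length of a trial is $\tau=1/(1-q)$.

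Both $D$ and Γ are multiples of the identity. Noise-weighted and visit-weighted errors therefore give the same ratio $\mathcal R=\mathrm{tr}\,S/\mathrm{tr}\,S^*$. We call the chain a *ring* if Π is a cyclic shift.

> **Theorem R**
>
> **a)** If $\Pi=\mathbf 1\mathbf 1^\top/c$ and $c\ge\tau^2$, every admissible representation with diagonal $G$ has $\mathcal R\ge\tau/8$.
>
> **b)** On a ring with $c$ sufficiently large given τ, every admissible representation for which $G$ commutes with $\Pi+\Pi^\top$ has $\mathcal R\ge\sqrt\tau/3$.
>
> **c)** On every ring with $c$ even, some admissible representation has $\mathcal R\le18$.

Part a covers look-up tables with a separately tuned gain for each state. Part b covers arbitrarily rescaled Laplacian eigenfunctions, the successor representation, and every representation whose overlaps are invariant under rotation of the ring.

*Proof.* After rescaling $G$, we may take $A=I-q\Pi$ and $\Gamma=I$ without changing $\mathcal R$.

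**a)** Here $A$ is symmetric and $A\preceq I$. Admissibility means that $2A-K$ is positive definite. Hence $\mathrm{tr}\,K=\mathbf 1^\top K\mathbf 1<2c/\tau$, and $\mathrm{tr}\,G\ge c^2/\mathrm{tr}\,K>c\tau/2$. Equation 4 gives $\mathrm{tr}\,S\ge\mathrm{tr}(AS)\ge c\tau/4$. On the other hand, $\mathrm{tr}\,S^*=\tau^2+c-1\le2c$.

**b)** Equation 2 splits over the eigenspaces of $\Pi+\Pi^\top$. Each corresponds to frequencies $\pm\omega$, with $\omega=2\pi k/c$. On such a space $A_s=aI$, where $a=1-q\cos\omega$. Restricted to it, equation 4 gives

$$2a\,\mathrm{tr}\,S\ge\frac{\mathrm{tr}\,S}{\mathrm{tr}\,G}+\mathrm{tr}\,G\ge2\sqrt{\mathrm{tr}\,S}.$$

Each eigenspace therefore contributes at least $a^{-2}$, and

$$\mathcal R\ge\frac{\frac12\sum_\omega(1-q\cos\omega)^{-2}}{\sum_\omega|1-qe^{\mathrm i\omega}|^{-2}}\ \xrightarrow[c\to\infty]{}\ \frac{\frac12(1-q^2)^{-3/2}}{(1-q^2)^{-1}}>\sqrt{\tau/8}.$$

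**c)** Pair the complex Fourier modes ω and $\omega+\pi$. On their span, $B$ has eigenvalues $(1\mp qe^{\mathrm i\omega})^{-1}$. These have positive real parts, and so do their product and their quotient. They can therefore be written as $r_1e^{\mathrm i(\phi+\psi)}$ and $r_2e^{\mathrm i(\phi-\psi)}$, with $|\phi|,|\psi|<\pi/4$. With $r=\mathrm{diag}(r_1,r_2)$, define $K$ on this span by

$$K=\frac{\cos\phi}{\cos\psi}\;r^{-1/2}\begin{pmatrix}1&|\sin\psi|\\ |\sin\psi|&1\end{pmatrix}r^{-1/2}.$$

The conjugate pair of modes receives the same block, so the whole of $K$ is real, symmetric and positive definite. Multiplying out gives

$$r^{-1/2}BKr^{1/2}=e^{\mathrm i\phi}\cos\phi\,(I+Y),\qquad Y=\frac1{\cos\psi}\begin{pmatrix}\mathrm i\sin\psi&e^{\mathrm i\psi}|\sin\psi|\\ e^{-\mathrm i\psi}|\sin\psi|&-\mathrm i\sin\psi\end{pmatrix}.$$

Here $Y^2=0$, and the entries of $Y$ have modulus at most 1. The only eigenvalue of $F$ on this span has modulus $s=|\sin\phi|<1/\sqrt2$, so the representation is admissible. Expanding $F^k$ and using $2r_1r_2\le r_1^2+r_2^2$, we have on this span

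$$\frac{\sum_k\|F^kB\|_F^2}{\|B\|_F^2}\le\sum_{k\ge0}\Big[(s^k+ks^{k-1}\cos\phi)^2+(ks^{k-1}\cos\phi)^2\Big]=\frac1{\cos^2\phi}+\frac{2s}{\cos^3\phi}+\frac{2(1+s^2)}{\cos^4\phi}.$$

This is at most $2+4+12=18$. Summing over the pairs and using equation 3 completes the proof. ∎

Shifting a frequency by π multiplies a mode by alternating signs, so the representation in part c treats odd and even states differently. Nothing in the task distinguishes them. Nevertheless, parts b and c show that on large rings with long horizons, a good representation *must* break the rotational symmetry.

## 6 Errors in Temporal Differences

A second natural measure of error is $e^\top Ae$. For $\lambda=0$, setting $e(i_{m+1})=0$, telescoping gives

$$e^\top Ae=\tfrac12\,\mathcal E\Big[e(i_1)^2+\sum_{t=1}^m\big(e(i_{t+1})-e(i_t)\big)^2\Big].$$

This counts the error in the first prediction and in every subsequent change of prediction. It is the Dirichlet form that TD descends when the chain is reversible (Ollivier, 2018). For this measure, the restriction to representations replaces a trace by a nuclear norm.

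> **Theorem D** Let $Z=\Gamma^{1/2}B\Gamma^{1/2}$. For every chain and λ,
> $$\mathrm{tr}(AS^*)=\mathrm{tr}\,Z,\qquad\|Z\|_1\le\inf_X\mathrm{tr}(AS)\le C\|Z\|_1,$$
> where the infimum is over admissible representations. For $\lambda=0$ and $c\ge2$, the supremum over $c$-state chains of $\inf_X\mathrm{tr}(AS)/\mathrm{tr}(AS^*)$ lies between $\frac1{10}\log c$ and $C'\log c$, for an absolute constant $C'$.

*Proof.* The identity follows from $AS^*=\Gamma B^\top$. By equation 4 and $S\succeq S^*$,

$$2\,\mathrm{tr}(AS)\ge\|K^{1/2}B\Gamma^{1/2}\|_F^2+\|\Gamma^{1/2}G^{1/2}\|_F^2\ge2\|Z\|_1.$$

For the upper bound, use the representation of Theorem C with $W=\Gamma$. It has $XAX^\top=L^{-1}$ and $X\Gamma X^\top=R^\top R$. Equations 3 and 8 give

$$\mathrm{tr}(AS)=\sum_k\mathrm{tr}\big(L^{-1}L_kR^\top RL_k^\top\big)\le C_0^4\,\mathrm{tr}(RR^\top)\le C_0^5\|Z\|_1.$$

It remains to estimate $\|Z\|_1/\mathrm{tr}\,Z$ for $\lambda=0$. On the ring with $q=1-1/c$, the matrix $Z$ is proportional to $(I-q\Pi)^{-1}$. The latter has trace $c/(1-q^c)\le c/(1-e^{-1})$, and nuclear norm

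$$\sum_\omega|1-qe^{\mathrm i\omega}|^{-1}\ge\sum_{k=0}^{c-1}\frac c{1+2\pi k}\ge\frac c{2\pi}\log c.$$

The ratio exceeds $\frac1{10}\log c$.

Now take any chain, with $\lambda=0$, so that Γ is diagonal. For $s\ge0$,

$$(A+s\Gamma)^{-1}=\sum_{k\ge0}\big[(D+s\Gamma)^{-1}DQ\big]^k(D+s\Gamma)^{-1}$$

is entrywise non-increasing in $s$. The derivative of $\log\det(A+s\Gamma)$ is $\mathrm{tr}\,[\Gamma(A+s\Gamma)^{-1}]$, which is therefore at most $\mathrm{tr}\,Z$. Hence

$$\det(I+sZ)\le\exp(s\,\mathrm{tr}\,Z).$$

List the eigenvalues $\zeta_k$ of $Z$ by decreasing modulus. They have positive real parts, so $|1+s\zeta_k|^2\ge1+s^2|\zeta_k|^2$. Taking $s=1/|\zeta_k|$ gives $2^{k/2}\le\exp(\mathrm{tr}\,Z/|\zeta_k|)$, and so $|\zeta_k|\le3\,\mathrm{tr}\,Z/k$.

We pass from eigenvalues to singular values by the classical method of triangular truncation (Gohberg & Krein, 1970). In a Schur basis, $Z=\Lambda+Y$, with Λ diagonal and $Y$ strictly upper triangular. The Hermitian matrix $H=Y+Y^*$ is the difference of $Z+Z^*$ and $\Lambda+\Lambda^*$. Each of these is positive definite with trace $2\,\mathrm{tr}\,Z$, so $\|H\|_1\le4\,\mathrm{tr}\,Z$.

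Repeatedly halving the index set writes $Y$ as a sum of $\lceil\log_2c\rceil$ matrices. Each is obtained from $H$ by keeping a family of diagonal blocks, and then multiplying on the left and right by coordinate projections. Neither operation increases the nuclear norm. Therefore

$$\|Z\|_1\le\|\Lambda\|_1+\|Y\|_1\le\big(3(1+\log c)+4\lceil\log_2c\rceil\big)\,\mathrm{tr}\,Z.\qquad∎$$

Taking $W=A_s$ on the ring shows that the factor in Theorem C cannot be made independent of $W$.

## 7 Discussion

These results concern asymptotic variance, and say nothing about how many trials are needed before the normal approximation is accurate. The representations use as many features as there are states, and depend on the chain. They show what a search for representations could achieve, and do not offer a cheaper alternative to least squares or averaging. The constant that the proof of Theorem C supplies is very large, although 18 suffices for the total error on even rings. We do not know its best value, whether κ can be removed for visit-weighted error, or whether the logarithmic upper bound in Theorem D extends to $0<\lambda<1$.

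Within these limits, and for non-singular noise, we have measured what is lost by having to generalise symmetrically. When $\lambda<1$, two states that tend to occur in a particular order cannot both be predicted efficiently. Yet a single representation keeps the noise-weighted error within a constant factor of efficient on any given chain. For TD(0), the same representation keeps the error in temporal differences within a logarithmic factor, and in the worst case no representation improves on that order.

## References

[1] Barnard, E (1993). Temporal-difference methods and Markov models. *IEEE Transactions on Systems, Man, and Cybernetics,* **23**, pp 357-365.

[2] Benveniste, A, Métivier, M & Priouret, P (1990). *Adaptive Algorithms and Stochastic Approximations.* Berlin: Springer-Verlag.

[3] Bertsekas, DP & Tsitsiklis, JN (1996). *Neuro-Dynamic Programming.* Belmont, MA: Athena Scientific.

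[4] Bhatia, R (1997). *Matrix Analysis.* New York: Springer-Verlag.

[5] Bhatia, R (2007). *Positive Definite Matrices.* Princeton, NJ: Princeton University Press.

[6] Boyan, JA (2002). Technical update: Least-squares temporal difference learning. *Machine Learning,* **49**, pp 233-246.

[7] Dayan, P (1992). The convergence of TD(λ) for general λ. *Machine Learning,* **8**, pp 341-362.

[8] Dayan, P (1993). Improving generalization for temporal difference learning: The successor representation. *Neural Computation,* **5**, pp 613-624.

[9] Dayan, P & Sejnowski, TJ (1994). TD(λ) converges with probability 1. *Machine Learning,* **14**, pp 295-301.

[10] Devraj, AM & Meyn, SP (2017). *Fastest Convergence for Q-learning.* arXiv:1707.03770.

[11] Furtado, S & Johnson, CR (2001). Spectral variation under congruence. *Linear and Multilinear Algebra,* **49**, pp 243-259.

[12] Ghosh, D & Bellemare, MG (2020). *Representations for Stable Off-Policy Reinforcement Learning.* arXiv:2007.05520.

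[13] Gohberg, IC & Krein, MG (1970). *Theory and Applications of Volterra Operators in Hilbert Space.* Providence, RI: American Mathematical Society.

[14] Horn, A & Steinberg, R (1959). Eigenvalues of the unitary part of a matrix. *Pacific Journal of Mathematics,* **9**, pp 541-550.

[15] Kushner, HJ & Clark, DS (1978). *Stochastic Approximation Methods for Constrained and Unconstrained Systems.* Berlin: Springer-Verlag.

[16] Lelièvre, T, Nier, F & Pavliotis, GA (2013). Optimal non-reversible linear drift for the convergence to equilibrium of a diffusion. *Journal of Statistical Physics,* **152**, pp 237-274.

[17] Mahadevan, S & Maggioni, M (2007). Proto-value functions: A Laplacian framework for learning representation and control in Markov decision processes. *Journal of Machine Learning Research,* **8**, pp 2169-2231.

[18] Ollivier, Y (2018). *Approximate Temporal Difference Learning is a Gradient Descent for Reversible Policies.* arXiv:1805.00869.

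[19] Polyak, BT & Juditsky, AB (1992). Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization,* **30**, pp 838-855.

[20] Romoff, J, Henderson, P, Kanaa, D, Bengio, E, Touati, A, Bacon, P-L & Pineau, J (2020). *TDprop: Does Jacobi Preconditioning Help Temporal Difference Learning?* arXiv:2007.02786.

[21] Sutton, RS (1988). Learning to predict by the methods of temporal differences. *Machine Learning,* **3**, pp 9-44.

[22] Tutte, WT (1948). The dissection of equilateral triangles into equilateral triangles. *Proceedings of the Cambridge Philosophical Society,* **44**, pp 463-482.

[23] Yao, H & Liu, Z-Q (2008). Preconditioned temporal difference learning. *Proceedings of the 25th International Conference on Machine Learning.*
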